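\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\bar{\mathcal{E}}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pre}{\mathsf{S}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}

\title{Sharp stability laws for game-theoretic group feature explanations\\ under graphical dependence}
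\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two models with nearly equal predictions can have very different marginal explanations, and a common remedy is to group dependent features. The remedy is understood when the groups are independent. This article determines how much stability grouping gives when they are not. The features form a Markov random field of bounded degree, with bounded interactions and non-degenerate features and edges; no decay of correlations is assumed. In the first part, we show that the marginal explainer of any partition tree has Lipschitz constant $e^{\Theta(w)}$ in the data norm, up to constant factors, where $w$ is the largest number of edges cut along a branch. This covers the Shapley, quotient Shapley, Owen and Winter values, and it shows that the best hierarchy for explaining single features is governed by the treedepth of the graph. In the second part, we optimize over all efficient marginalist values with nonnegative weights. For the worst such field with $n$ features on a minor-closed class of graphs, the optimal constant is bounded, $n^{\Theta(1)}$, $e^{\Theta(\sqrt n)}$ or $e^{\Theta(n)}$, and the excluded minors decide which. Finally, we give a latent variable model, outside this class of fields, for which clustering by dependence turns a Lipschitz constant of at most $2\pi$ into an exponentially large one.
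\end{abstract}

{\footnotesize {\bf keywords}: ML interpretability, explanation operator, random-order value, Markov random field, treedepth.}

\section{Introduction}

A game-theoretic explainer divides the prediction $f(X)$ among the features $X=(X_1,\dots,X_n)$ by applying a game value to a set function built from $f$ and $X$ \cite{LL}. The two standard set functions are the conditional and the marginal game,
\[
v^{CE}(S)=\E[f(X)\mid X_S],\qquad v^{ME}(S)=\E[f(x_S,X_{-S})]\big|_{x_S=X_S}.
\]
The marginal game can be estimated from samples of $X$ alone, and it gives nothing to a feature that $f$ ignores. It also evaluates $f$ at points spliced together from two observations. Models that agree on the data may disagree at such points, so retraining can change the explanations while leaving the predictions almost intact.

Miroshnikov, Kotsiopoulos, Filom and Ravi Kannan \cite{MKFK} formulated this as a question about the norm of an operator on $L^2(P_X)$. They proved that the conditional Shapley operator is a contraction and that the marginal one can be unbounded. They then proved that, for a partition of the features into \emph{independent} groups, the marginal explanations of the groups are contractive again. On this basis they proposed to cluster the features by dependence and to apply a coalitional value along the resulting partition tree. Their experiments show a gain in stability even for dependent groups.

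A time series or an image usually has no independent groups at all. Their proposal therefore leaves three questions open.
\begin{itemize}
\item[$(i)$] How stable is the explainer of a given partition tree when its groups are dependent? The bounds in \cite{MKFK} for bounded operators are upper bounds, so they cannot show that one tree is better than another.
\item[$(ii)$] Which tree is best, and does clustering by pairwise dependence find it?
\item[$(iii)$] Could some other game value do much better? For which dependence structures can the marginal game be stabilized at all?
\end{itemize}
We answer these questions, up to constant factors in the exponent, for Markov random fields with bounded degree and bounded interactions. Write $\kappa$ for the Lipschitz constant of the marginal explainer in $L^2(P_X)$.

\medskip
\noindent{\bf Summary of key technical results}
\begin{itemize}
\item For every such field with non-degenerate features and edges, and for every partition tree $\TT$,
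\[
c\,e^{c\,w(\TT)}\le\kappa\le 2\sqrt{w(\TT)+1}\;e^{2b\,w(\TT)} .
\]
Here $w(\TT)$ is the largest number of edges cut along a branch, $b$ bounds the interactions, and $c>0$ does not depend on $n$. The number $w(\TT)$ is comparable to the largest amount of mutual information cut along a branch. The result holds at any fixed interaction strength, including in the presence of long-range order; see Theorem \ref{thm:main}.

\item Under the same hypotheses, the best tree whose leaves are single features has $\kappa=e^{\Theta(\td(G))}$ up to constant factors, where $\td(G)$ is the treedepth of the graph. For a Markov chain, the Shapley value has $\kappa=e^{\Theta(n)}$, the best Owen value has $e^{\Theta(\sqrt n)}$, and the best tree has $n^{\Theta(1)}$; see Corollary \ref{cor:td} and Example \ref{ex:chain}.

\item Allow any efficient marginalist value with nonnegative weights, chosen with full knowledge of $P_X$. For the worst field on a minor-closed class of graphs, the optimal $\kappa$ has one of exactly four growth rates. It is bounded if and only if the class has bounded pathwidth, and polynomially bounded if and only if it has bounded treewidth. In the three unbounded cases a partition tree attains the optimal rate. In particular, there are arbitrarily weakly coupled fields on the square grid for which no such value improves on $e^{c\sqrt n}$; see Theorem \ref{thm:four}.

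\item Without a sparse graph, grouping can do harm. For admixture models with a uniformly distributed latent variable in a $d$-dimensional convex body, the ungrouped Shapley value has $\kappa\le\pi2^{d/2}$ for every $n$. In one such model, clustering by pairwise dependence makes $\kappa$ exponential in $n$; see Theorem \ref{thm:latent}.
\end{itemize}

\noindent{\bf Structure of the paper.} Section \ref{sec:prelim} gives the hypotheses, the explainers and the related literature. Section \ref{sec:op} establishes the law for partition trees, and \S\ref{sec:opt} optimizes over trees. Section \ref{sec:all} treats all random-order values, and \S\ref{sec:latent} the latent variable models. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and hypotheses}

Let $N=\{1,\dots,n\}$ and $-S=N\setminus S$. We write $P$ for the law of $X$, $P_S$ for the law of $X_S$, and $\|\cdot\|$ for the norm of $L^2(P)$. The symbols $\KL$, $\TV$ and $I$ denote relative entropy, total variation distance and mutual information. We also use the R\'enyi divergence
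\[
D_2(\mu\|\mu')=\log\int(d\mu/d\mu')^2\,d\mu'\ \ge0 .
\]

Let $G=(N,E)$ be a graph. For $S\subseteq N$, let $\partial S$ be the set of edges between $S$ and $-S$. For a partition $\cP$ of $N$, let $\partial\cP$ be the set of edges joining different blocks. Fix $\Delta\ge2$ and $a,b>0$. We use the following hypotheses.
\begin{itemize}
\item[(H1)] All degrees of $G$ are at most $\Delta$. With respect to a product $\lambda=\bigotimes_u\lambda_u$ of probability measures on $\R$, the law $P$ has a density proportional to $\exp\big(\sum_K\psi_K(x_K)\big)$. Here $K$ ranges over the cliques of $G$ with at least two vertices, and $\sum_{K\ni u}\sup|\psi_K|\le b$ for each $u$.
\item[(H2)] For each $u$ there is a Borel set $J_u$ with $a\le\lambda_u(J_u)\le1-a$.
\item[(H3)] For each edge $uv$, $I(X_u;X_v\mid X_{-\{u,v\}})\ge a$.
\end{itemize}
Hypothesis (H2) says that no feature is nearly constant, and (H3) that every edge carries some dependence. They are needed only for lower bounds. The features may be discrete or continuous, and $b$ need not be small. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Delta,a,b$.

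Under (H1), the potentials that meet a set $U$ sum to at most $b|U|$ in absolute value. Hence the $\lambda_U$-density $p$ of $X_U$, conditionally on any set of other features, satisfies
\begin{equation}\label{eq:dens}
e^{-2b|U|}\le p\le e^{2b|U|}.
\end{equation}

\subsection{Game values and partition trees}

Write $M_Sf(x)=\int f(x_S,y_{-S})\,P_{-S}(dy_{-S})$ for the marginal game.

\begin{definition}
Let $B_1,\dots,B_m$ be a partition of $N$ into groups, and let $\Pi$ be the law of a random order of the groups. Let $\pre_j$ be the union of the groups that precede $B_j$. The marginal operator of $\Pi$ and its Lipschitz constant are
\[
\op_jf=\E_\Pi\big[M_{\pre_j\cup B_j}f-M_{\pre_j}f\big],\qquad
\kappa(\Pi,P)=\sup_f\frac{\big(\sum_j\|\op_jf\|^2\big)^{1/2}}{\|f\|},
\]
where $f$ ranges over bounded Borel functions with $\|f\|>0$. We also set
\[
\tP_j=\E_\Pi\big[P_{\pre_j}\otimes P_{-\pre_j}\big].
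\]
\end{definition}

By Weber's theorem \cite{Weber}, these \emph{random-order values} are exactly the efficient values of the marginalist form $h_i[v]=\sum_{S\not\ni i}w_i(S)\,[v(S\cup\{i\})-v(S)]$ with $w_i(S)\ge0$. They include all the efficient values with nonnegative weights in \cite[\S3.1]{MKFK}. For the conditional game each of them is a contraction, because martingale increments are orthogonal. So the marginal and conditional operators differ in norm by at least $\kappa-1$.

A \emph{partition tree} $\TT$ is a rooted tree of subsets of $N$. Its root is $N$, each internal node is the disjoint union of its two or more children, and its leaves are the groups $B_1,\dots,B_m$. Order the children of every node uniformly and independently, and read the leaves from left to right. This random order defines the Winter value \cite{Winter}, which is the recursive Owen value of \cite{MKFK}. We write $\kappa(\TT,P)$ for its Lipschitz constant. Trees of depth one give the quotient Shapley value, and the Shapley value itself when the leaves are singletons. Trees of depth two with singleton leaves give the Owen value \cite{Owen77}.

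\begin{definition}
For a leaf $B_j$, let $\cP_j$ be the partition of $N$ that consists of $B_j$ and the siblings of all nodes on the branch from the root to $B_j$. The \emph{width} and the \emph{branch information} of $\TT$ are
\[
w(\TT)=\max_j|\partial\cP_j|,\qquad
\mathcal I(\TT)=\max_j\KL\Big(P\,\Big\|\bigotimes_{B\in\cP_j}P_B\Big).
\]
\end{definition}

Both quantities add up along a branch. Each ancestor of $B_j$ contributes to the first the number of edges joining different children. To the second it contributes the multi-information of its children, which for two children is their mutual information.

\subsection{Relevant works}

The closest work is \cite{MKFK}, from which we take the operator formulation and the idea of averaging the measures $P_S\otimes P_{-S}$. Grouping by dependence was used earlier in \cite{Aas}. Slack et al.\ \cite{Slack} showed experimentally that a model can recognize spliced inputs and so control its explanation; Lemma \ref{lem:probe} below is a quantitative form of that idea. Lin, Covert and Lee \cite{LCL} bound the response of removal-based attributions to perturbations, and Caraker, Arnold and Rhoads \cite{Caraker} study the instability of rankings under collinearity. Graphs and hierarchies of features are used in \cite{LShapley,hShap,ShapBPT} to reduce the cost of explanations. We know of no earlier two-sided estimate of $\kappa$ in terms of the dependency graph.

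Several of our tools come from other areas. The map $P\mapsto\tP_j$ is the recombination operator of population genetics, and the description of its iterates by ancestors is standard there \cite{RRS,CS}. Proposition \ref{prop:visible} uses a symmetrized relative entropy, as in the testing of Ising models \cite{DDK}. The overlap formula \eqref{eq:overlap} and the harmonic weights in Appendix \ref{app:grid} come from work on the detection of hidden paths \cite{ACHZ,BP}. Berger and Peres \cite{BP} show that such a path is always detectable in the plane, whereas we need an exponential rate. The minimal width $w(\TT)$ is closely related to the edge ranking number \cite{IRV}. Theorem \ref{thm:four} is in the spirit of the known link between treewidth and the complexity of inference \cite{CSH}.

\section{Marginal operators with dependent groups}\label{sec:op}

\subsection{Upper and lower bounds}

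The first lemma bounds the whole vector of explanations with no loss in the number of groups.

\begin{lemma}[\bf upper bound]\label{lem:upper}
Assume (H1). Suppose that $|\partial\pre_j|\le w$ for all $j$, $\Pi$-almost surely. Then
\[
\kappa(\Pi,P)\le2\sqrt{w+1}\,e^{2bw}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

A lower bound must rule out two kinds of cancellation. The first is between the positive and negative terms of $\op_j$.

\begin{lemma}[\bf reduction to one measure]\label{lem:probe}
Assume (H1) and (H2), and let $u\in B_j$. If a bounded $f\ge0$ vanishes on $\{x_u\in J_u\}$ or on $\{x_u\notin J_u\}$, then
\begin{equation}\label{eq:probe}
\E|\op_jf(X)|\ge ae^{-2b}\int f\,d\tP_j .
\end{equation}
Consequently,
\begin{equation}\label{eq:renyi}
\kappa(\Pi,P)\ge\tfrac12ae^{-2b}\exp\big(\tfrac12D_2(\tP_j\|P)\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $V$ be the one of the two sets on which $f$ vanishes. For $x\in V$ we have $M_{\pre_j\cup B_j}f(x)=0$, so $|\op_jf|=\E_\Pi M_{\pre_j}f$ on $V$. The right-hand side is nonnegative, does not depend on $x_u$, and has mean $\int f\,d\tP_j$. By \eqref{eq:dens} and (H2), $P(V\mid X_{-u})\ge ae^{-2b}$. This gives \eqref{eq:probe}.

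Let $F=d\tP_j/dP$, which is bounded by \eqref{eq:dens}. Apply \eqref{eq:probe} to $F\one_{\{x_u\in J_u\}}$ and to $F\one_{\{x_u\notin J_u\}}$, and add the results. We get $ae^{-2b}\|F\|^2\le2\kappa\|F\|$, which is \eqref{eq:renyi}.
\end{proof}

The second kind of cancellation occurs inside $\tP_j$. A mixture of spliced laws can be close to $P$ although the laws themselves are far from it, and \S\ref{sec:latent} shows that this really happens. The next lemma excludes it for the mixtures that come from trees.

\begin{lemma}[\bf amplification]\label{lem:amp}
Assume (H1) and (H3). Let $\cP$ be a partition of $N$ and $\pre$ a random union of its blocks. Suppose that, for any two blocks, $\pre$ contains exactly one of them with probability at least $1/3$. Then $\tP=\E[P_{\pre}\otimes P_{-\pre}]$ satisfies
\[
D_2(\tP\|P)\ge c\,|\partial\cP|-C .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:amp}.
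\end{proof}

The idea is to splice repeatedly. If one round of splicing changes $P$ little in $D_2$, then so does any fixed number of rounds. But after a fixed number of rounds, neighboring blocks are nearly independent, and this contradicts the conditional laws of $P$ at every cut edge.

\subsection{The stability law for partition trees}

\begin{theorem}[\bf stability law]\label{thm:main}
Assume (H1)--(H3). For every partition tree $\TT$, with $w=w(\TT)$:
\begin{itemize}
\item[$(i)$] $c\,e^{cw}\le\kappa(\TT,P)\le2\sqrt{w+1}\,e^{2bw}$. The upper bound needs only (H1).
\item[$(ii)$] $\dfrac{a}{2\Delta^2}\,w\le\mathcal I(\TT)\le2bw$.
\end{itemize}
In particular, $\log(2+\kappa(\TT,P))$, $1+w(\TT)$ and $1+\mathcal I(\TT)$ are comparable, with constants that do not depend on $n$, $P$ or $\TT$.
\end{theorem}
\begin{proof}
The set $\pre_j$ is a union of blocks of $\cP_j$. Hence $|\partial\pre_j|\le w$, and Lemma \ref{lem:upper} gives the upper bound.

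Every block of $\cP_j$ other than $B_j$ lies in $\pre_j$ with probability $1/2$, and $B_j$ never does. Two blocks with different parents are included independently. Two blocks with the same parent, neither of them $B_j$, are separated exactly when the child containing $B_j$ falls between them. This has probability $1/3$. So Lemma \ref{lem:amp} applies to $\cP_j$ and $\pre_j$. Choose $j$ with $|\partial\cP_j|=w$ and use \eqref{eq:renyi} to get the lower bound.

Part $(ii)$ is proved in Appendix \ref{app:info}.
\end{proof}

\begin{example}
For the Shapley value, $w=|E|$. For the quotient Shapley value, $w$ is the number of edges between groups. For the Owen value, $w$ is that number plus the largest number of edges inside one group. The independent groups of \cite{MKFK} are the case $w=0$ of the quotient value.
\end{example}

\begin{remark}
The same proof applies to a single fixed order, with $w=\max_j|\partial\pre_j|$. For the lower bound, use the partition $\{\pre_j,-\pre_j\}$ in Lemma \ref{lem:amp}.
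\end{remark}

A large operator norm might in principle involve only tiny changes in the explanations. For fields with concentration, the changes are of constant size. Consider the hypothesis
\begin{itemize}
\item[(H4)] $P(F-\E F\ge t)\le\exp\big(-t^2/(\Lambda\sum_u\delta_u(F)^2)\big)$ for all bounded $F$ and all $t>0$, where $\delta_u(F)$ is the oscillation of $F$ in the coordinate $u$.
\end{itemize}
It holds with $\Lambda$ independent of $n$ when $b$ is small in terms of $\Delta$, by the Dobrushin-type criterion of \cite{Kulske}.

\begin{proposition}[\bf changes of constant size]\label{prop:visible}
Assume (H1)--(H4) and $w=w(\TT)\ge1$. There are a leaf $j$ and a model $f$ with values in $\{0,1\}$ such that
\[
P(f\ne0)\le e^{-cw}\qquad\text{and}\qquad\E|\op_jf(X)|\ge c,
\]
where $c>0$ depends only on $\Delta,a,b,\Lambda$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:visible}.
\end{proof}

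By linearity, any model $g$ and the model $g+f$ then agree with probability at least $1-e^{-cw}$, while their explanations differ by a constant on average.

\section{Optimal hierarchical grouping}\label{sec:opt}

In this section the leaves are single features, so that every feature receives its own explanation. The \emph{treedepth} $\td(G)$ is defined recursively. It is $1$ for a single vertex. For a disconnected graph it is the maximum over the components. For any other graph it is $1+\min_u\td(G-u)$. Treedepth does not increase on passing to a subgraph, and deleting a vertex lowers it by at most one.

\begin{lemma}[\bf minimal width]\label{lem:td}
Let $G$ have degrees at most $\Delta$, and consider trees with singleton leaves.
\begin{itemize}
\item[$(i)$] $\td(G)-1\le\min_\TT w(\TT)\le\Delta(\td(G)-1)$.
\item[$(ii)$] If $G$ is connected and $\TT$ has depth at most $L$, then $w(\TT)\ge L(n^{1/L}-1)$ and $w(\TT)\ge\log_2n$.
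\end{itemize}
\end{lemma}
\begin{proof}
For the upper bound in $(i)$, split a disconnected graph into its components, which cuts no edge. Split a connected graph into an optimal vertex $u$ and the rest, which cuts at most $\Delta$ edges. Then use induction.

For the lower bound, suppose that the root of $\TT$ cuts $s$ edges, and delete one endpoint of each. Every remaining component lies in one child $z$ of the root. So $\td(G)\le s+\max_z\td(G[z])$, and induction gives $\td(G)\le w(\TT)+1$.

For $(ii)$, note that removing $s$ edges splits a connected set into at most $s+1$ connected pieces. Start from $N$ and always follow the largest piece down the tree. This gives a branch whose cuts $s_1,\dots,s_L$, padded with zeros, satisfy $\prod_l(s_l+1)\ge n$. The two bounds follow from the inequality of arithmetic and geometric means and from $s+1\le2^s$.
\end{proof}

\begin{corollary}[\bf optimal tree]\label{cor:td}
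Assume (H1)--(H3). Over all partition trees with singleton leaves,
\[
c\,e^{c\td(G)}\le\min_\TT\kappa(\TT,P)\le e^{C\td(G)} .
\]
The upper bound needs only (H1), and it is attained by a tree that depends only on $G$. If $G$ is connected, every such tree has $\kappa(\TT,P)\ge c\,n^c$.
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:main} and Lemma \ref{lem:td}.
\end{proof}

The proof of Lemma \ref{lem:td} is constructive. Any elimination scheme of depth $t$, such as one produced by the recursive separator method of \cite{BGHK}, gives a tree of width at most $\Delta(t-1)$.

\begin{example}\label{ex:chain}
Let $X$ be a symmetric Markov chain with values $\pm1$ whose neighbor correlations $\rho_1,\dots,\rho_{n-1}$ lie in $[1/4,1/2]$. Then (H1)--(H3) hold on the path with absolute constants. Splitting each node into at most $\lceil n^{1/L}\rceil$ nearly equal intervals gives a tree of depth at most $L$ and width at most $Ln^{1/L}$. Together with Lemma \ref{lem:td}$(ii)$, this yields the following rates as $n\to\infty$.
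\begin{center}
\begin{tabular}{|l|c|}
\hline
Explainer & $\kappa$\\
\hline
Shapley value & $\exp\Theta(n)$\\
best Owen value & $\exp\Theta(\sqrt n)$\\
best tree of depth at most $L\le\log_2n$ & $\exp\Theta(Ln^{1/L})$\\
best tree & $n^{\Theta(1)}$\\
\hline
\end{tabular}
\end{center}
Clustering can miss this gain entirely. Suppose that $\rho_1>\dots>\rho_{n-1}$. Single linkage, with any similarity that increases with the correlation, builds the nested clusters $\{1,2\},\{1,2,3\},\dots$. The branch of the first feature cuts all $n-1$ edges, so $\kappa=\exp\Theta(n)$, as it is without grouping.
\end{example}

\section{Stability limits for all random-order values}\label{sec:all}

Trees are not always optimal. In Example \ref{ex:chain}, the order $1,\dots,n$ cuts one edge at a time, so Lemma \ref{lem:upper} gives it a bounded Lipschitz constant. A random order may also spread its cuts over many possible locations, and then Lemma \ref{lem:amp} does not apply. We now allow all of these possibilities. Let
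\[
\kappa^*(P)=\inf_\Pi\kappa(\Pi,P),
\]
where $\Pi$ ranges over all laws on the orders of the single features.

A class $\mathcal G$ of graphs is \emph{minor-closed} if it is closed under deleting vertices, deleting edges and contracting edges. Let $\kappa_{\mathcal G}(n)$ be the supremum of $\kappa^*(P)$ over all laws that satisfy (H1) on a graph in $\mathcal G$ with at most $n$ vertices.

\begin{theorem}[\bf four regimes]\label{thm:four}
Fix $\Delta\ge4$, any $b>0$, and a minor-closed class $\mathcal G$. There are $c,C>0$, depending only on $\Delta,b,\mathcal G$, such that the following holds for all large $n$.
\begin{itemize}
\item[$(i)$] If $\mathcal G$ omits some forest, then $\kappa_{\mathcal G}(n)\le C$.
\item[$(ii)$] If $\mathcal G$ contains all forests but omits some planar graph, then $n^c\le\kappa_{\mathcal G}(n)\le n^C$.
\item[$(iii)$] If $\mathcal G$ contains all planar graphs but omits some graph, then $e^{c\sqrt n}\le\kappa_{\mathcal G}(n)\le e^{C\sqrt n}$.
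\item[$(iv)$] If $\mathcal G$ contains all graphs, then $e^{cn}\le\kappa_{\mathcal G}(n)\le e^{Cn}$.
\end{itemize}
The upper bound is attained by a fixed order in $(i)$ and by a partition tree in $(ii)$--$(iv)$. In every case this choice depends only on the graph.
\end{theorem}

The lower bounds use the following field. Let $G$ have degrees between $1$ and $4$, and put $\beta=b/4$. Each edge $e=uv$ carries two signs $\xi_{u,e},\xi_{v,e}\in\{\pm1\}$, with joint law proportional to $\exp(\beta\xi_{u,e}\xi_{v,e})$. Different edges are independent. The feature $X_u$ is the vector $(\xi_{u,e})_{e\ni u}$, coded as an integer. Call this law $P^G$. It satisfies (H1) with uniform $\lambda_u$, and it satisfies (H2) and (H3) with a constant $a$ that depends only on $b$.

\begin{proposition}[\bf three obstructions]\label{prop:obstr}
For every $b>0$ there is $c>0$ such that the following holds for graphs $G$ with a sufficiently large number $n$ of vertices.
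\begin{itemize}
\item[$(i)$] If $G$ is a complete binary tree, then $\kappa^*(P^G)\ge n^c$.
\item[$(ii)$] If $G$ is a square grid, then $\kappa^*(P^G)\ge e^{c\sqrt n}$.
\item[$(iii)$] If $G$ is $3$-regular and $|\partial S|\ge|S|/10$ whenever $|S|\le n/2$, then $\kappa^*(P^G)\ge e^{cn}$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix \ref{app:obstr}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
The lower bounds follow from Proposition \ref{prop:obstr}, applied to the largest graph of the relevant kind with at most $n$ vertices. Graphs as in part $(iii)$ of that proposition exist for all large even $n$ \cite{Bollobas}. We turn to the upper bounds.

$(i)$ Graphs without a fixed forest as a minor have pathwidth at most some constant $p$ \cite{RS1}. Such a graph has an order in which each initial segment contains at most $p$ vertices with a neighbor outside the segment \cite{Kinnersley}. Lemma \ref{lem:upper} applies with $w=\Delta p$.

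$(ii)$ Graphs without a fixed planar minor have treewidth at most some constant $t$ \cite{RS5}. A graph of treewidth at most $t$ has treedepth $O((t+1)\log n)$ \cite{BGHK}. Apply Corollary \ref{cor:td}.

$(iii)$ A graph on $n$ vertices without a $K_h$ minor has a set of at most $h^{3/2}\sqrt n$ vertices whose deletion leaves components of size at most $2n/3$ \cite{AST}. Repeating this in each component gives $\td(G)\le C\sqrt n$. Apply Corollary \ref{cor:td}.

$(iv)$ Apply Corollary \ref{cor:td} with $\td(G)\le n$.
\end{proof}

Forests have unbounded pathwidth and planar graphs have unbounded treewidth. So case $(i)$ is exactly the case of bounded pathwidth, and cases $(i)$ and $(ii)$ together are exactly the case of bounded treewidth.

\section{An example where grouping destabilizes}\label{sec:latent}

Every tree has $w(\TT)\le|E|$. Under (H1)--(H3), Theorem \ref{thm:main} therefore bounds the constant of any tree by a fixed polynomial in the constant of the Shapley value. This fails when the dependence comes from a latent variable shared by many features.

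\begin{theorem}[\bf latent variables]\label{thm:latent}
Let $\theta$ be uniform on a convex body $\Theta\subset\R^d$. Suppose that, given $\theta$, the features are independent, with laws $\mu_u^\theta$ that are affine in $\theta$.
\begin{itemize}
\item[$(i)$] The marginal Shapley operator has $\kappa\le\pi2^{d/2}$ for every $n$.
\item[$(ii)$] Let $\Theta=\{|\theta_1-\frac12|+|\theta_2-\frac12|\le\frac12\}$ and $N=N_1\cup N_2$, with $|N_1|=|N_2|=m$ and $n=2m$. Given $\theta$, let $X_u$ be Bernoulli with mean $\theta_k$ for $u\in N_k$. Then two features are dependent if and only if they lie in the same $N_k$. Every tree whose root has the children $N_1,N_2$ satisfies
\[
\kappa(\TT,P)\ge c\,m^{-7/2}(4/3)^m
\]
for large $m$, with an absolute constant $c>0$. The ungrouped Shapley value has $\kappa\le2\pi$.
\end{itemize}
\end{theorem}
\begin{proof}
$(i)$ Let $\pre^t$ contain each feature independently with probability $t$. The variables $\chi_i=(\one_{\{i\in\pre^t\}}-t)/\sqrt{t(1-t)}$ are orthonormal. Owen's multilinear formula \cite{Owen72} for the Shapley value reads
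\[
\op_if=\int_0^1\E\big[M_{\pre^t\cup\{i\}}f-M_{\pre^t\setminus\{i\}}f\big]\,dt
=\int_0^1\frac{\E[\chi_i\,M_{\pre^t}f]}{\sqrt{t(1-t)}}\,dt .
\]
Put $\tP^t=\E[P_{\pre^t}\otimes P_{-\pre^t}]$. The inequalities of Minkowski, Bessel and Jensen give
\[
\Big(\sum_i\|\op_if\|^2\Big)^{1/2}\le\int_0^1\frac{\|f\|_{L^2(\tP^t)}}{\sqrt{t(1-t)}}\,dt .
\]
Since $\mu_u^\theta$ is affine in $\theta$, the measure $\tP^t$ is the law of the features when $\theta$ is replaced by $t\theta+(1-t)\theta'$, where $\theta'$ is an independent copy of $\theta$. This variable lies in $\Theta$, and its density is at most $\max(t,1-t)^{-d}\le2^d$ times the uniform density. Thus $\tP^t\le2^dP$. The claim follows because $\int_0^1(t(1-t))^{-1/2}dt=\pi$.

$(ii)$ By symmetry, $\theta_1$ and $\theta_2$ are uncorrelated. So features from different sets are uncorrelated and, being binary, independent. Features from the same set have covariance $\operatorname{Var}\theta_1>0$.

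Let $f$ be the indicator that all features equal $1$. Since $\theta_1\theta_2\le9/16$ on $\Theta$, we have $\epsilon:=\E f=\|f\|^2\le(3/4)^{2m}$. Let $p=\E\theta_1^m=\E\theta_2^m$. The event $\theta_1\ge1-1/(2m)$ has probability $1/(2m^2)$, so $p\ge1/(4m^2)$. The explanations of the leaves in $N_1$ telescope to
\[
\tfrac12(M_{N_1}f-\epsilon)+\tfrac12(f-M_{N_2}f).
\]
This equals $-(p+\epsilon)/2$ on the event that all features of $N_2$ equal $1$ but not all features of $N_1$ do. That event has probability $p-\epsilon$. Hence the sum has norm at least $c\,m^{-3}$ for large $m$. It has at most $m$ terms, so its norm is also at most $\sqrt m\,\kappa\|f\|$. The bound follows.
\end{proof}

Take any pairwise similarity that is zero for independent pairs and positive otherwise, such as the maximal information coefficient used in \cite{MKFK}. Applied to this law, single, complete and average linkage all produce the root split $N_1,N_2$. This does not conflict with the theorems of \cite{MKFK}, because the two groups are not jointly independent. It shows that pairwise clustering alone cannot guarantee a gain in stability.

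\section{Conclusion}

For Markov random fields with bounded degree and bounded, non-degenerate interactions, the logarithm of the Lipschitz constant of a hierarchical marginal explainer is comparable to the information cut along its worst branch. This gives hierarchical grouping a precise objective, and treedepth gives the optimum. On minor-closed classes, no efficient marginalist value with nonnegative weights improves the worst-case rate, except in the case of bounded pathwidth, where a fixed order is uniformly stable.

The results have limits. The exponents are determined only up to constants, and the constants in the lower bounds are small. Hypothesis (H1) excludes unbounded potentials, and hence correlated Gaussian fields. Theorem \ref{thm:main} holds for every field that satisfies its hypotheses, but the lower bounds of Theorem \ref{thm:four} concern the worst field in a class. Values with signed weights, such as the two-step Shapley value, are not covered.

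\appendix
\section{Proofs for partition trees}

\subsection{Proof of Lemma \ref{lem:upper}}\label{app:upper}

\emph{Step 1: the density of a spliced law.} Fix $S\subseteq N$. Let $\Psi$ be the sum of the $\psi_K$ over the cliques that meet both $S$ and $-S$. Choose one endpoint of each edge of $\partial S$. Every such clique contains a chosen vertex, so $|\Psi|\le b|\partial S|$.

Let $\mu_S$ be the probability measure proportional to $\exp(\sum_{K\subseteq S}\psi_K)\lambda_S$, and define $\mu_{-S}$ in the same way. Then $P=Z^{-1}e^\Psi\,\mu_S\otimes\mu_{-S}$, where $Z=\iint e^\Psi d\mu_S\,d\mu_{-S}$. Therefore
\[
r_S:=\frac{d(P_S\otimes P_{-S})}{dP}
=\frac{\int e^\Psi d\mu_{-S}\cdot\int e^\Psi d\mu_S}{Z\,e^\Psi}\le e^{4b|\partial S|}.
\]
Let $\bar S$ consist of $S$ and its neighbors. The formula shows that $r_S$ depends only on $x_{\bar S}$. Moreover,
\begin{equation}\label{eq:MS}
M_Sf=\E[r_Sf\mid X_S],\qquad\|M_Sf\|^2\le\int f^2r_S\,dP\le e^{4b|\partial S|}\|f\|^2 .
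\end{equation}

\emph{Step 2: a fixed order.} By convexity of the norm, it suffices to treat one order, say $B_1,\dots,B_m$. Put $S_k=B_1\cup\dots\cup B_k$ and $S_0=\varnothing$, so that $|\partial S_k|\le w$ for all $k$. Let
\[
A_k=M_{S_k}-M_{S_{k-1}},\qquad f_k=\E[f\mid X_{\bar S_k}],\qquad d_k=f_k-f_{k-1}.
\]
The $d_k$ are orthogonal, and $\sum_k\|d_k\|^2\le\|f\|^2$. Both $r_{S_k}$ and $r_{S_{k-1}}$ are functions of $x_{\bar S_k}$, so \eqref{eq:MS} gives $A_kf=A_kf_k$.

Let $\tau(k)\le k$ be the first index $l$ for which $\bar S_l$ meets $B_k$. The function $f_{\tau(k)-1}$ does not depend on $x_{B_k}$, so $A_kf_{\tau(k)-1}=0$. Hence
\[
\|A_kf\|^2=\Big\|A_k\sum_{l=\tau(k)}^kd_l\Big\|^2\le4e^{4bw}\sum_{l=\tau(k)}^k\|d_l\|^2 .
\]
Fix $l$. If $\tau(k)\le l<k$, then $B_k$ contains the outer endpoint of an edge of $\partial S_l$. There are at most $w$ such indices $k$. Counting also $k=l$, we obtain
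\[
\sum_k\|A_kf\|^2\le4(w+1)e^{4bw}\|f\|^2 .\qquad\qed
\]

\subsection{Proof of Lemma \ref{lem:amp}}\label{app:amp}

Let $w=|\partial\cP|$. We may assume $w\ge1$. Put $Q=\bigotimes_{B\in\cP}P_B$. For an edge $e=uv$, let $W_e$ be the set of the other neighbors of $u$ and $v$, and let $U_e=e\cup W_e$. Then $|U_e|\le2\Delta$. Under $P$, the law of $X_e$ given all other features depends only on $X_{W_e}$.

\emph{Step 1: a test at each cut edge.} Let $e=uv\in\partial\cP$ and $W=W_e$. Let $p$ be the density of $P_{e|W}$, and $\bar p$ that of $P_{u|W}\otimes P_{v|W}$. By \eqref{eq:dens}, $p/\bar p\le e^{8b}$. Hence $p\log(p/\bar p)\le e^{8b}(p-\bar p)_+$, and (H3) gives
\[
\E_P\TV\big(P_{e|W},\,P_{u|W}\otimes P_{v|W}\big)\ge ae^{-8b}.
\]
The conditional law $Q_{e|W}$ is a product measure, because $u$ and $v$ lie in different blocks. By the triangle inequality, the distance from a law to the product of its marginals is at most three times its distance to any product measure. Also $Q_W\ge e^{-4b|W|}P_W$ by \eqref{eq:dens}, and $|W|\le2\Delta-2$. Therefore
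\[
\E_Q\TV(Q_{e|W},P_{e|W})\ge\eta:=\tfrac13ae^{-8b\Delta}.
\]
Let $V_e$ be the event that the density of $Q_{e|W}$ exceeds $p$, and put $g_e=\one_{V_e}-P(V_e\mid X_W)$. This is a function of $x_{U_e}$, and
\begin{equation}\label{eq:ge}
|g_e|\le1,\qquad\E_P[g_e\mid X_{-e}]=0,\qquad\E_Qg_e\ge\eta .
\end{equation}

\emph{Step 2: an event that is rare under $P$.} At most $2\Delta^2$ edges meet a given $U_e$. A greedy choice thus gives a set $E'\subseteq\partial\cP$ of $s\ge w/(2\Delta^2)$ edges such that $e'\cap U_e=\varnothing$ for distinct $e,e'\in E'$. No clique meets two of these edges. So, given the features not covered by $E'$, the pairs $X_e$ with $e\in E'$ are independent under $P$. Each $g_e$ is then centered and takes values in an interval of length one. By Hoeffding's inequality,
\begin{equation}\label{eq:rare}
P(V)\le e^{-s\eta^2/8},\qquad\text{where }V=\Big\{\sum_{e\in E'}g_e\ge\frac{s\eta}4\Big\}.
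\end{equation}

\emph{Step 3: the event is likely after repeated splicing.} For a probability measure $\mu$ on $\R^n$, put $R\mu=\E[\mu_{\pre}\otimes\mu_{-\pre}]$. Thus $\tP=RP$.

A sample of $R^kP$ is obtained by splicing two independent samples of $R^{k-1}P$ along a fresh copy of $\pre$. By induction, it is assembled from $2^k$ independent samples of $P$. Each block is copied whole from one of them, called its ancestor, and the choice of ancestors is independent of the samples. Two distinct blocks have the same ancestor with probability at most $(2/3)^k$.

If the blocks that meet $U_e$ have distinct ancestors, then the law on $U_e$ is $Q_{U_e}$. Hence
\[
\TV\big((R^kP)_{U_e},Q_{U_e}\big)\le2\Delta^2(2/3)^k .
\]
Fix $k=k(\Delta,a,b)$ so that the right-hand side is at most $\eta/4$. By \eqref{eq:ge}, each $g_e$ has mean at least $\eta/2$ under $R^kP$. Since $\sum_{e\in E'}g_e\le s$, it follows that
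\begin{equation}\label{eq:likely}
R^kP(V)\ge\eta/4 .
\end{equation}

\emph{Step 4: the cost of repeated splicing.} The measure $R\mu$ is the image of $\mu\otimes\mu$ under a Markov kernel that does not depend on $\mu$. The divergence $D_2$ is additive over products and does not increase under Markov kernels. So $D_2(R\mu\|R\mu')\le2D_2(\mu\|\mu')$. With $D=D_2(RP\|P)$, this gives
\[
D_2(R^lP\|R^{l-1}P)\le2^{l-1}D\qquad(l\ge1).
\]
By the Cauchy--Schwarz inequality,
\[
\log R^lP(V)\le2^{l-2}D+\tfrac12\log R^{l-1}P(V).
\]
Induction on $l$ yields $\log R^kP(V)\le2^kD+2^{-k}\log P(V)$. Inserting \eqref{eq:rare} and \eqref{eq:likely}, we get
\[
D\ge\frac{\eta^2}{8\cdot4^k}\,s-2^{-k}\log\frac4\eta\ \ge\ cw-C.\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:main}$(ii)$}\label{app:info}

Let $\cP$ be any partition, $w=|\partial\cP|$ and $Q=\bigotimes_{B\in\cP}P_B$. Among products over the blocks, the product of the block marginals minimizes the relative entropy from a given law.

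As in Appendix \ref{app:upper}, $P=Z^{-1}e^\Psi\bigotimes_B\mu_B$ with $|\Psi|\le bw$. Hence $\KL(P\|Q)\le\KL(P\|\bigotimes_B\mu_B)\le2bw$.

For the lower bound, take $E'$ from Step 2 of Appendix \ref{app:amp}, and condition on the features that $E'$ does not cover. The conditional law under $P$ is $\bigotimes_{e\in E'}P_{e|W_e}$. The endpoints of each $e$ lie in different blocks, so the product of the block marginals of this law is $\bigotimes_{e=uv\in E'}(P_{u|W_e}\otimes P_{v|W_e})$. The conditional law under $Q$ is a product over the blocks. The chain rule and the minimizing property give
\[
\KL(P\|Q)\ge\sum_{e=uv\in E'}I(X_u;X_v\mid X_{W_e})\ge\frac{aw}{2\Delta^2}.
\]
Apply both bounds to each $\cP_j$. \qed

\subsection{Proof of Proposition \ref{prop:visible}}\label{app:visible}

Choose $j$ with $|\partial\cP_j|=w$. For $e=uv\in\partial\cP_j$, let $p_e$ be the $\lambda_{U_e}$-density of $P_{U_e}$. By \eqref{eq:dens}, $|\log p_e|\le4b\Delta$.

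Fix $S$, and let $q$ be the density of $P_{U_e\cap S}\otimes P_{U_e\setminus S}$. The function $\log q$ is a sum of functions of the two parts, so $\int(q-p_e)\log q\,d\lambda_{U_e}=0$. Therefore
\[
\int(q-p_e)(-\log p_e)\,d\lambda_{U_e}=\int(q-p_e)\log\frac q{p_e}\,d\lambda_{U_e}\ge I(X_{U_e\cap S};X_{U_e\setminus S}).
\]
The last term is always nonnegative. If $e\in\partial S$, then by the chain rule it is at least $I(X_u;X_v\mid X_{W_e})\ge a$. Each $e\in\partial\cP_j$ lies in $\partial\pre_j$ with probability at least $1/3$. So $F=-\sum_{e\in\partial\cP_j}\log p_e$ satisfies
\[
\int F\,d\tP_j-\E_PF\ge aw/3,\qquad|F|\le Cw,\qquad\sum_u\delta_u(F)^2\le Cw .
\]
The last bound holds because $F$ involves at most $2\Delta w$ features, each of which lies in at most $\Delta(\Delta+1)$ of the sets $U_e$.

Let $V=\{F-\E_PF\ge aw/6\}$. The first two bounds give $\tP_j(V)\ge c$, and (H4) gives $P(V)\le e^{-cw}$. Pick $u\in B_j$. One of the sets $V\cap\{x_u\in J_u\}$ and $V\cap\{x_u\notin J_u\}$ has $\tP_j$-measure at least $c/2$. Let $f$ be its indicator and apply \eqref{eq:probe}. \qed

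\section{Proof of Proposition \ref{prop:obstr}}\label{app:obstr}

Throughout this appendix $P=P^G$, $\Pi$ is an arbitrary law on orders, and constants depend only on $b$. By \eqref{eq:renyi}, it suffices to find one feature $i$ for which $D_2(\tP_i\|P)$ is large.

Under $P_S\otimes P_{-S}$, the two signs on each edge of $\partial S$ are independent and uniform, and all other edges keep their law. Hence
\[
r_S=\prod_{e=uv\in\partial S}\big(1+\xi_{u,e}\xi_{v,e}\tanh\beta\big)^{-1}.
\]
Under $P$ the factors are independent. Each has mean $1$ and second moment $1+\gamma$, where $\gamma=\sinh^2\beta>0$. If $\pre_i'$ is an independent copy of $\pre_i$, then
\begin{equation}\label{eq:overlap}
e^{D_2(\tP_i\|P)}=\E(1+\gamma)^{|\partial\pre_i\cap\partial\pre_i'|}
=\sum_{A\subseteq E}\gamma^{|A|}\,\Pi(A\subseteq\partial\pre_i)^2 .
\end{equation}
Put $\nu_i(e)=\Pi(e\in\partial\pre_i)$. Jensen's inequality gives
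\begin{equation}\label{eq:jensen}
D_2(\tP_i\|P)\ge\log(1+\gamma)\sum_e\nu_i(e)^2 .
\end{equation}

\subsection{Binary trees}

Let $G$ have height $H\ge2$, with the leaves at height zero. Write $h(e)$ for the height of the lower endpoint of an edge $e$.

Fix a vertex $z$ of height $h\ge2$, and choose leaves $i,u,v$ below $z$ independently and uniformly. They are distinct with probability at least $3/8$. By symmetry, $i$ lies strictly between $u$ and $v$ in the random order with probability at least $1/8$. In that case exactly one of $u,v$ belongs to $\pre_i$. So the path from $z$ to $u$, or the path from $z$ to $v$, contains an edge of $\partial\pre_i$. An edge $e$ below $z$ lies on each of these paths with probability $2^{h(e)-h}$. Thus, averaging over $i$,
\[
\E_i\sum_{e\text{ below }z}2^{h(e)-h}\nu_i(e)\ge\frac1{16}.
\]

Now let $i$ be a uniform leaf of $G$ and $z_h$ its ancestor of height $h$. Sum the last inequality over $h=2,\dots,H$. We find a leaf $i$ with
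\[
\sum_e\omega(e)\nu_i(e)\ge\frac{H-1}{16},\qquad\text{where }\omega(e)=\sum_{h\ge2:\ e\text{ below }z_h}2^{h(e)-h}.
\]
Let $t(e)$ be the least $h$ such that $e$ is below $z_h$. Then $\omega(e)\le2\cdot2^{h(e)-t(e)}$. For each $t\in\{1,\dots,H\}$ and $s\ge1$, at most $2^s$ edges have $t(e)=t$ and $h(e)=t-s$. Hence
\[
\sum_e\omega(e)^2\le4H\sum_{s\ge1}2^{-s}=4H .
\]
The Cauchy--Schwarz inequality gives $\sum_e\nu_i(e)^2\ge(H-1)^2/(1024H)\ge c\log n$. Part $(i)$ follows from \eqref{eq:jensen}.

\subsection{Grids}\label{app:grid}

Let $G$ be the $\ell\times\ell$ grid, so that $n=\ell^2$, and put $q=\lfloor\ell/4\rfloor$. For edges $e,e'$, let $d(e,e')$ be the $\ell_1$-distance between their midpoints. In the coordinates $(x+y,x-y)$, the midpoints lie in $(\mathbb Z+\frac12)^2$ and $d$ is the maximum distance. So $d$ is an integer, and at most $8s$ edges lie at distance $s\ge1$ from a given edge. Two sides of a unit square are at distance $1$. A \emph{trail} is a sequence of edges in which consecutive edges are at distance $1$.

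\emph{Step 1: every order cuts a long trail.} Define the span of a connected set as the larger of the number of rows and the number of columns that it meets. Given an order, let $S$ be the first initial segment for which $G[S]$ has a component $Y$ of span greater than $q$. The set $Y$ consists of the last vertex of $S$ and adjacent components of span at most $q$. So its span is at most $2q+1<\ell$. In particular $S\ne N$, and $S=\pre_i$ for the next feature $i$.

At least one row and one column miss $Y$, and the union of all such rows and columns is connected. Let $O$ be the component of $G-Y$ that contains this union. Every other component of $G-Y$ is adjacent to $Y$, so $G-O$ is connected. Thus $\partial O$ is a minimal edge cut, and $\partial O\subseteq\partial Y\subseteq\partial S$.

Every row or column that meets $Y$ also meets $O$, so it contains an edge of $\partial O$. Hence $\partial O$ has two edges at distance at least $q$. A minimal edge cut of a connected plane graph is a cycle of the dual graph, and this cycle visits the outer face at most once. So the two edges are joined by a trail inside $\partial O$.

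There are $n$ features and at most $2n$ edges. We may therefore fix a feature $i$ and an edge $e_0$ such that the following event has $\Pi$-probability at least $1/(2n^2)$:
\begin{equation}\label{eq:trail}
\partial\pre_i\text{ contains a trail }p_0=e_0,p_1,\dots,p_T\text{ with }d(p_0,p_T)\ge q .
\end{equation}

\emph{Step 2: weighted sets of edges.} Fix an integer $r$ such that $h_r=\sum_{s=1}^r1/s$ satisfies $\gamma h_r\ge16$. Put $k=\lfloor(q-1)/r\rfloor$. Call a sequence of edges $(e_1,\dots,e_k)$ \emph{admissible} if, for every $j$,
\[
s_j:=d(e_{j-1},e_j)\in\{1,\dots,r\}\qquad\text{and}\qquad d(e_{j-1},e_l)>s_j\ \text{ for all }l>j .
\]
The edges of an admissible sequence are distinct, and $e_j$ is the unique remaining edge nearest to $e_{j-1}$. So the set $A=\{e_1,\dots,e_k\}$ determines the sequence. Give such a set the weight $\omega(A)=\prod_j1/s_j$, and give all other sets the weight zero. Then
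\begin{equation}\label{eq:l2}
\sum_A\omega(A)^2\le\Big(\sum_{s=1}^r\frac{8s}{s^2}\Big)^k=(8h_r)^k .
\end{equation}

\emph{Step 3: a long trail has large weight.} Assume \eqref{eq:trail}, and fix any $(s_1,\dots,s_k)\in\{1,\dots,r\}^k$. Put $t_0=0$. Inductively, let $t_j$ be the last time $t$ with $d(p_t,e_{j-1})\le s_j$, and put $e_j=p_{t_j}$.

Since $d(e_{j-1},p_T)\ge q-(j-1)r>r$, we have $t_j<T$. Since the trail moves in unit steps and $s_j\ge1$, we have $t_j>t_{j-1}$ and $d(e_{j-1},e_j)=s_j$. All later points of the trail are at distance greater than $s_j$ from $e_{j-1}$. So $(e_1,\dots,e_k)$ is admissible. Different choices of $(s_1,\dots,s_k)$ give different sets, and hence
\[
\sum_{A\subseteq\partial\pre_i}\omega(A)\ge h_r^k\qquad\text{on the event \eqref{eq:trail}.}
\]

Take expectations. By the Cauchy--Schwarz inequality, \eqref{eq:l2} and \eqref{eq:overlap},
\[
\frac{h_r^{2k}}{4n^4}\le\Big(\sum_A\omega(A)\,\Pi(A\subseteq\partial\pre_i)\Big)^2\le\Big(\frac{8h_r}\gamma\Big)^ke^{D_2(\tP_i\|P)} .
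\]
Thus $e^{D_2(\tP_i\|P)}\ge2^k/(4n^4)$. Since $r$ depends only on $b$, we have $k\ge c\sqrt n$ for large $n$. This proves $(ii)$.

\subsection{Expanders}

In any order, at least $n/4-1$ features have between $n/4$ and $n/2$ predecessors. Each of them has $|\partial\pre_i|\ge n/40$. Averaging over the features and the orders gives a feature $i$ with $\sum_e\nu_i(e)\ge cn$. Since $|E|=3n/2$, the Cauchy--Schwarz inequality gives $\sum_e\nu_i(e)^2\ge cn$, with a smaller $c$. Part $(iii)$ follows from \eqref{eq:jensen}. \qed

\end{document}
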